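\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\definedas{\triangleq}
\def\X{{\mathcal X}}
\def\Enc{{\mathcal E}}
\def\F{{\mathcal F}}
\def\Surf{{\mathcal S}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\ii{{\mathrm i}}

\begin{document}
\title{Minimum Maximum Pointwise Redundancy\\ of Finite-State Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the maximum pointwise redundancy, per input symbol, of lossless binary encoders with $s$ states. Every memoryless source on a finite alphabet has such an encoder with redundancy below $\log_2(1+1/s)$. For each $s$, this bound is tight among encoders that can be decoded instantaneously in reverse, a class that includes tabled asymmetric numeral systems. Among all lossless encoders it is tight within a factor of $\log_2 e$. A fixed source usually allows faster decay: for almost every memoryless or Markov source with $k$ free parameters and positive transition probabilities, the optimum over all lossless encoders is $s^{-1-2/(k+2)}$ up to powers of $\log s$. The construction also yields a converse to the finite-state Kraft inequality, valid for strongly connected automata when states may be added.
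\end{abstract}

\section{Introduction}

A binary prefix code for a probability mass function $p$ on $\X=\{1,\ldots,n\}$, $n\geq2$, gives each symbol $a$ a codeword of integer length $l(a)$. With $\lg\definedas\log_2$, its maximum pointwise redundancy is
$$\max_{a\in\X}\,(l(a)+\lg p(a)).$$
Drmota and Szpankowski \cite{DrSz} found the code minimizing this quantity, and the Shannon code shows that the minimum is less than $1$. Baer \cite{Baer} determined its range given the largest probability, $p(1)$. A loss of nearly a full bit remains possible as $p(1)\to0$, whereas optimal average redundancy is at most $p(1)+0.0861$ \cite{Gall}. An encoder that must do better on every input therefore needs memory. We ask how much.

An \emph{$s$-state encoder} $\Enc$ has at most $s$ states, one of them initial. On reading $a$ in state $z$, it emits a possibly empty binary codeword of length $l(z,a)$ and moves to state $g(z,a)$. We write $l(z,x)$ for the total output length on a string $x$, and $l(x)$ if $z$ is the initial state. The encoder is \emph{lossless} if, for each starting state and input length, the output and the final state together determine the input \cite{ZiLe}.

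We call an encoder a \emph{stack code} if, for any two transitions entering the same state, neither codeword is a suffix of (or equal to) the other. A stack code is lossless, since its transitions can be undone one at a time, starting from the final state. Up to the order of reading and writing, these are the asymmetric encoding-decoding schemes of Yamamoto and Iwata \cite{YaIw}. They include Duda's tabled asymmetric numeral systems (ANS) \cite{Duda}.

A \emph{finite-context source} has a finite set $V$ of contexts and an initial context $v_0$. Each pair $e=(v,a)$ is an edge from $v$ to a prescribed next context $v'$, and the resulting graph is strongly connected. The edge probabilities $p(e)$ are positive and sum to $1$ at each context. There are thus
$$k\definedas|V|(n-1)$$
free parameters, and ``almost every source'' refers to Lebesgue measure on these for a fixed graph. Memoryless sources have $|V|=1$, and Markov sources of any finite order with positive transition probabilities are included. Let $p(x)$ be the probability of the string $x$, and let $\theta\definedas-\lg p$ for both edges and strings.

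Our objective is maximum pointwise redundancy per symbol,
$$R^*(\Enc,p)\definedas\limsup_{t\to\infty}\frac1t\max_{x\in\X^t}\,(l(x)+\lg p(x)).$$
Let $R_s^*(p)$ be its infimum over lossless $s$-state encoders, and $\tilde R_s^*(p)\geq R_s^*(p)$ its infimum over $s$-state stack codes. For $s=1$ and a memoryless source, both equal the optimum studied in \cite{DrSz,Baer}.

Shannon coding of blocks gives $R_s^*=O(1/\log s)$. Kosolobov's worst-case analysis of tabled ANS \cite{Koso} gives a loss of order $n/s$ bits per symbol. Most other work concerns average redundancy, which does not bound $R^*$ from above. Duda estimated it to decay as $1/s^2$ for ANS \cite{Duda}, Yamamoto and Iwata proved $O(1/s)$ for their schemes \cite{YaIw}, and Hu, Yamamoto and Honda obtained a worst case of $1/s$ for codes with $s\leq4$ trees \cite{HYH}. For general lossless encoders, Merhav \cite{Merh} sharpened the generalized Kraft inequality of \cite{ZiLe} to a spectral condition and asked whether that condition is sufficient.

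We first extend the one-bit Shannon bound to every $s$. Over memoryless sources on all finite alphabets,
$$\frac1s\leq\sup_pR_s^*(p)\leq\sup_p\tilde R_s^*(p)=\lg\left(1+\frac1s\right).$$
We then show that order $1/s$ is not optimal for a typical source. For almost every finite-context source, both $R_s^*(p)$ and $\tilde R_s^*(p)$ are
$$s^{-1-2/(k+2)}$$
up to powers of $\lg s$ and constants depending on $p$. For example, almost every binary memoryless source has exponent $5/3$, and almost every binary first-order Markov source has exponent $3/2$. We do not determine the power of $\lg s$, nor the exact value of $\sup_pR_s^*(p)$.

Several ingredients have earlier sources. Our first code uses the state set $\{s,\ldots,2s-1\}$ of ANS. Our second splits states according to an approximate eigenvector, as in constrained coding \cite{ACH,AFKM}; a related converse to the Kraft inequality, for length distributions of regular prefix codes, is in \cite{BBP}. Splitting a count by its binary digits goes back to Elias \cite{Elia}, and truncating counts is used in enumerative coding \cite{Immi}. Steering self-information toward an integer is the idea of Khodak's variable-to-variable code \cite{BDS}. Its Fourier coefficients modulo $1$ govern the redundancy of block Shannon codes \cite{MeSz}. Draper and Saad \cite{DrSa} bound the memory of random samplers by giving each state an information content, much like the potentials used here.

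In the next section we prove the worst-case bounds and answer Merhav's question. We then find the exponent for almost every source, and note what follows for $d$\textsuperscript{th} exponential redundancy.

\section{Bounds for All Sources}

We begin with some standard facts. A \emph{configuration} is a pair, consisting of an encoder state and a context, that is reached on some input. The source drives a Markov chain on configurations.

\begin{lemma}
Let $\Enc$ be a lossless $s$-state encoder with longest codeword length $L$, let $p$ be a finite-context source, and let $r=R^*(\Enc,p)$.
\begin{enumerate}
\item For each state $z$, $\sum_{x\in\X^t}2^{-l(z,x)}\leq s(1+tL)$.
\item The value $r$ is the largest mean of $l-\theta$ on a simple cycle of configurations. There is a real \emph{potential} $\phi$ on configurations such that every transition $z\to z'$ has
\begin{equation}
\xi\definedas l-\theta+\phi(z')-\phi(z)\leq r.
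\label{pot}
\end{equation}
\item Under any stationary distribution of the configuration chain, $\E\xi\geq0$. Hence $r\geq0$ and $\E|\xi|\leq2r$.
\end{enumerate}
\label{basic}
\end{lemma}

\begin{IEEEproof}
For the first property, at most $s2^j$ inputs of length $t$ have an output of length $j$, and $0\leq j\leq tL$.

For the second, every path decomposes into simple cycles and a path of bounded length, and any cycle can be repeated. This identifies $r$. Let $\phi(z)$ be the supremum of $\sum(l-\theta-r)$ over paths starting at $z$. It is finite because no cycle has positive sum, and it satisfies (\ref{pot}).

For the third, Jensen's inequality and the first property show that the expected sum of $l-\theta$ over $t$ steps, from any configuration, is at least $-\lg(s(1+tL))$. In the stationary chain this expectation is $t\,\E\xi$, so $\E\xi\geq0$. Finally, $\E|\xi|=2\E\max(\xi,0)-\E\xi\leq2r$.
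\end{IEEEproof}

\begin{theorem}
For every $s\geq1$ and every finite-context source,
$$\tilde R^*_{s|V|}(p)<\lg(1+1/s).$$
Over memoryless sources on all finite alphabets,
$$\sup_p\tilde R_s^*(p)=\lg(1+1/s)\quad\mbox{and}\quad\sup_pR_s^*(p)\geq1/s.$$
Both lower bounds are approached by sources with $p(1)\to0$.
\label{worst}
\end{theorem}

\begin{IEEEproof}
\textit{Upper bound}: First let $p$ be memoryless. We find $\beta>s/(s+1)$ and, for each $z\in\{s,\ldots,2s-1\}$ and $a\in\X$, a next state $z'$ in the same range and an integer $l\geq0$ such that
\begin{equation}
2^lz'\leq\frac{z}{\beta p(a)},
\label{step}
\end{equation}
with $\sum2^{-l}\leq1$ over the transitions entering each $z'$. The Kraft inequality then supplies the codewords of a stack code. Starting from state $s$, (\ref{step}) telescopes to
$$l(x)+\lg p(x)\leq|x|\lg(1/\beta).$$

Let $\F\definedas\{z2^j:z,j\in\Z,\ s\leq z<2s\}$, and give $y=z2^j$ the width $w(y)\definedas2^j$. The next element of $\F$ after $y$ is $y+w(y)\leq(1+1/s)y$. For $u>0$, let $M(u)$ be the least element of $\F$ that is at least $u$. This is also the total width of the elements less than $u$, and $M(2u)=2M(u)$.

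The least element of $\F$ strictly greater than $u$ is at most $(1+1/s)u$. Consequently, for $\beta\in(s/(s+1),1)$ close enough to $s/(s+1)$,
\begin{equation}
M(\beta p(a)u)\leq p(a)u\qquad(a\in\X,\ u\in\F).
\label{round}
\end{equation}
One $\beta$ suffices because, up to doubling $u$, there are finitely many cases.

Regard each $(y,a)\in\F\times\X$ as an item of size $w(y)$ with \emph{deadline} $y/(\beta p(a))>y$. The items with deadline less than $u$ have total size
$$N(u)\definedas\sum_{a\in\X}M(\beta p(a)u).$$
By (\ref{round}), $u-N(u)$ is nonnegative on $\F$, and it doubles when $u$ doubles. Thus, if $b$ minimizes it on $\{s,\ldots,2s-1\}$, then
\begin{equation}
N(u)-N(b)\leq u-b\qquad(u\in\F,\ u\geq b).
\label{hall}
\end{equation}

Keep only the items with deadline in $[b,2b)$; there is one for each pair $(z,a)$. Regard each $y'\in\F\cap[b,2b)$ as a bin of capacity $w(y')\in\{1,2\}$; there is one for each $z'$. A bin is admissible for an item if $y'$ does not exceed the deadline. Take the items in order of nonincreasing size, and put each in the last admissible bin that has room for it.

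Every item has $y<4s$, and hence size at most $2$. An item of size $2$ has $y\geq2s$ and deadline below $4s$, so $p(a)>1/2$. All such items therefore have the same symbol, and their deadlines exceed $2s$ and are more than $2$ apart. Their last admissible bins are distinct and have capacity $2$, so each is placed there.

While an item of size at most $1$ is being placed, the free space in each bin is a multiple of its size. It therefore fits in any bin that is not full. Suppose it cannot be placed. Let $u$ be the first bin that is not full, or $2b$ if all are full. The item's deadline is less than $u$. So is the deadline of every item in a bin before $u$, by the placement rule. Those bins are full and have total capacity $u-b$, so $N(u)-N(b)>u-b$, contradicting (\ref{hall}).

All items are thus placed. If $(y,a)$, with $y=zw(y)$, is in bin $y'=z'w(y')$, let $g(z,a)=z'$ and $2^{l(z,a)}=w(y')/w(y)$. Admissibility is (\ref{step}), and the capacity of the bin is the required Kraft inequality.

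For a finite-context source, let $\pi$ be the stationary distribution on contexts. The numbers $\pi(v)p(e)/\pi(v')$ sum to $1$ over the edges $e$ entering $v'$. Apply the packing, which is also valid for a single symbol, to these numbers for each $v'$. This gives a stack code on the $s|V|$ states $(v,z)$. The factors $\pi(v)/\pi(v')$ telescope along with the states, so the same bound follows.

\textit{Lower bound}: Let $p$ be uniform on $n$ symbols. Suppose an $s$-state stack code has $\lambda\definedas\lg n+R^*(\Enc,p)<J$ for an integer $J$. Restrict it to its reachable states and normalize the potential so that $\min\phi=0$. By (\ref{pot}), each transition has $-\phi(z)\leq\lambda-\phi(z')-l$. Taking floors and using the Kraft inequality at each $z'$ gives
\begin{align*}
n\sum_z2^{\lfloor-\phi(z)\rfloor}
&\leq\sum_{z,a}2^{\lfloor\lambda-\phi(g(z,a))\rfloor-l(z,a)}\\
&\leq\sum_{z'}2^{\lfloor\lambda-\phi(z')\rfloor}.
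\end{align*}
Let $S\definedas\sum_z2^{\lceil-\phi(z)\rceil}\leq s$. Since $\lambda<J$, the right side is at most $2^{J-1}S$. Since some state has $\phi=0$, the left side is at least $n(S+1)/2$. Hence
$$n\leq2^J\frac{S}{S+1}\leq2^J\frac{s}{s+1}.$$
For $n=\lfloor2^Js/(s+1)\rfloor+1$, we must therefore have $\tilde R_s^*(p)\geq J-\lg n$, which tends to $\lg(1+1/s)$ as $J\to\infty$.

For an arbitrary lossless encoder, take $n=2^J+1$. By Lemma~\ref{basic}, $\lambda$ is a fraction with denominator at most $s$, and $\lambda\geq\lg n>J$. Thus $R_s^*(p)\geq J+1/s-\lg n$, which tends to $1/s$.
\end{IEEEproof}

For $s=1$ the construction gives the Shannon lengths. For every $s$, as in \cite{Baer}, knowing only that $p(1)$ is small does not improve the bound for stack codes. The bound also holds when the alphabet is much larger than the state set, which tabled ANS does not permit.

To improve on order $1/s$, we will design lengths first and codewords afterward. Given a finite automaton with next-state function $g$ and integers $l(z,a)$, define its \emph{Kraft matrix} by
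$$K(z,z')\definedas\sum_{a:\,g(z,a)=z'}2^{-l(z,a)},$$
and let $\rho(K)$ be its spectral radius. Merhav's condition for a lossless encoder is $\rho(K)\leq1$ \cite{Merh}.

\begin{lemma}
Let the integers $l(z,a)$ have any signs. Suppose that $\rho(K)\leq1-\eta$ for some $\eta\in(0,1)$, or that $\rho(K)=1$ and the automaton is strongly connected. Then each state $z$ can be split into finitely many states $(z,j)$, $j\in\Z$, to form a stack code in which a transition from $(z,j)$ on $a$ leads to some $(g(z,a),j')$ and has length
$$l(z,a)+j'-j.$$
In the first case, each state is split into at most $\lceil\lg(1/\eta)\rceil+1$ states.
\label{split}
\end{lemma}

\begin{IEEEproof}
We first find a positive row vector $u$ with $uK\leq u$ whose entries have finite binary expansions. In the second case, the left Perron eigenvector can be scaled to have integer entries, since $K$ is rational. In the first, let
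$$u_0=(1,\ldots,1)\sum_{t\geq0}(1+\eta)^tK^t,$$
so that $(1+\eta)u_0K\leq u_0$. Truncate each entry to its leading $\lceil\lg(1/\eta)\rceil+1$ binary digits to obtain $u$. Then $u\leq u_0\leq(1+\eta)u$, and so $uK\leq u$.

Create a state $(z,j)$ for each term $2^j$ in the binary expansion of $u(z)$. Fix $z'$, and regard $(z',j')$ as a bin of capacity $2^{j'}$. Regard each $((z,j),a)$ with $g(z,a)=z'$ as an item of size $2^{j-l(z,a)}$. These items have total size at most $u(z')$.

Place them, in order of nonincreasing size, in any bins with room. If an item of size $q$ did not fit, every bin of capacity at least $q$ would be full. The remaining capacities are distinct powers of two below $q$, and so sum to less than $q$. The total size would then exceed $u(z')$, which is impossible.

Give an item in bin $(z',j')$ the length $l(z,a)+j'-j\geq0$. The lengths entering each new state satisfy the Kraft inequality, so suffix-free codewords exist.
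\end{IEEEproof}

\begin{theorem}
Consider a strongly connected automaton with an initial state and nonnegative integer lengths $l(z,a)$. Some lossless finite-state encoder has the same sequence of output lengths on every input if and only if $\rho(K)\leq1$. The condition is not sufficient if the encoder must use the given automaton.
\label{kraft}
\end{theorem}

\begin{IEEEproof}
Necessity is as in \cite{Merh}. By Lemma~\ref{basic}, one row sum of $K^t$ grows at most linearly, and $K$ is irreducible.

For sufficiency, take the code of Lemma~\ref{split}, and let $j_0$ be the least $j$ that occurs. In state $(z,j)$, also store a queue of $j-j_0$ bits, initially zeros. At each step, append the stack code's codeword to the queue and emit the first $l(z,a)$ bits. This leaves $j'-j_0\geq0$ bits. The output and the final queue determine the output of the stack code, so the encoder is lossless.

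For the last claim, let $n=3$ and let two states alternate regardless of input, with lengths $1$ in the first and $3$ in the second. Then $\rho(K)=3/4$, but three symbols with the same next state cannot be distinguished by one bit.
\end{IEEEproof}

\section{Bounds for Almost All Sources}

Fix a finite-context source. In this section $c$ and $C$ denote positive constants that may depend on the source and change from line to line, and $|\cdot|$ is the Euclidean norm of a vector or the length of a string. Put
$$\kappa\definedas k+1,\qquad\alpha\definedas\frac{2}{\kappa+1}=\frac{2}{k+2}.$$

Choose a spanning tree of the context graph, ignoring directions. Exactly $\kappa$ edges lie outside it. Let $\nu(e)$ be zero on tree edges and run through the unit vectors of $\Z^\kappa$ on the others, and extend $\nu$ additively to paths. Solving first along the tree, we can write
\begin{equation}
\theta(e)=\vartheta\cdot\nu(e)+\psi(v')-\psi(v)
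\label{gauge}
\end{equation}
for every edge $e$ from $v$ to $v'$, with unique $\vartheta\in\R^\kappa$ and $\psi$ such that $\psi(v_0)=0$. The same decomposition of the constant function $1$ gives a vector $\tau$ with $\tau\cdot\nu(x)=|x|+O(1)$. Let $f$ be the stationary mean of $\nu(e)$, so that $\tau\cdot f=1$. For a memoryless source, $\nu(x)$ counts symbols, $\vartheta=\theta$, $\tau=(1,\ldots,1)$, and $f=p$.

Both bounds depend on the quantity
$$\Delta(h)\definedas\min_{\epsilon\in h\vartheta+\Z^\kappa}\left(|f\cdot\epsilon|+|\epsilon|^2\right).$$
Its two terms measure the drift and the diffusion of $h$ times the self-information, modulo $1$. Let $W$ be the random path from $v_0$ to its first return to $v_0$. Its length has exponential tails, $\E\nu(W)=f\,\E|W|$, and $\theta(W)=\vartheta\cdot\nu(W)$. Define
$$\chi(h)\definedas\E\exp(2\pi\ii h\theta(W)).$$

We use two published results. The first is Khinchine's flatness theorem (see \cite{KaLo}): in each dimension there is a constant $\omega$ such that, on any convex body containing no integer point, some nonzero integer linear form varies by at most $\omega$.

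The second counts rational points. Let $\Surf$ be a compact piece of a smooth hypersurface in $\R^\kappa$ with nonvanishing Gaussian curvature. For $Q>1$ and $0<\delta<1/2$, the number of points $m/h$, with $m\in\Z^\kappa$ and $1\leq h\leq Q$, lying within $\delta/h$ of $\Surf$ is
\begin{equation}
O\left(\delta Q^\kappa+Q^{\kappa-3/4}\right),
\label{count}
\end{equation}
with a constant depending only on $\Surf$. This holds with any exponent above $\kappa-1$ in the second term. It is due to Vaughan and Velani \cite{VaVe} for $\kappa=2$ and to Huang \cite[Theorem~1]{Huan} for $\kappa\geq3$.

\begin{lemma}
The following hold for all integers $h\geq1$:
\begin{enumerate}
\item For every source, $|1-\chi(h)|\geq c\,\Delta(h)$.
\item For almost every source,
\begin{equation}
\Delta(h)\geq\frac{c\,h^{-\alpha}}{\lg^2(2h)}.
\label{dioph}
\end{equation}
\end{enumerate}
\label{arith}
\end{lemma}

\begin{IEEEproof}
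Suppose $\epsilon\cdot\nu(W)$ is always an integer. For a path $x$ from $v_0$, the value of $\epsilon\cdot\nu(x)$ modulo $1$ then depends only on its endpoint, as is seen by appending a fixed path back to $v_0$. This function of the endpoint is constant across tree edges, and hence is zero. Thus $\epsilon\in\Z^\kappa$. In particular, the values of $\nu(W)$ span $\R^\kappa$, and $\E[\nu(W)\nu(W)^{\mathsf T}]$ is positive definite.

Let $\Psi(\epsilon)=1-\E\exp(2\pi\ii\,\epsilon\cdot\nu(W))$. On $[-1/2,1/2]^\kappa$, its real part vanishes only at $0$. Taylor expansion and compactness give, on this cube,
\begin{align*}
\mathop{\rm Re}\Psi(\epsilon)&\geq c|\epsilon|^2,\\
\bigl|\mathop{\rm Im}\Psi(\epsilon)+2\pi(f\cdot\epsilon)\,\E|W|\bigr|&\leq C|\epsilon|^2.
\end{align*}
Hence $|f\cdot\epsilon|+|\epsilon|^2\leq C|\Psi(\epsilon)|$. Taking $\epsilon\in h\vartheta+\Z^\kappa$ proves the first property.

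For the second, it suffices to work in a small neighborhood of an arbitrary source. Let $G(y)=\sum_x2^{-y\cdot\nu(x)}$, summed over all first-return paths $x$. This function does not depend on $p$, and $G(\vartheta+y)=\E\,2^{-y\cdot\nu(W)}$. It is therefore analytic near $\vartheta$, where it has value $1$, gradient a nonzero multiple of $f$, and positive definite Hessian. Locally, $\{G=1\}$ is a smooth hypersurface $\Surf$ with nonvanishing Gaussian curvature and with normal $f$ at $\vartheta$.

The map $p\mapsto\vartheta$ is a local diffeomorphism onto $\Surf$. Indeed, both sides have dimension $k$. If $\dot\vartheta=0$ in a tangent direction $\dot p$, then (\ref{gauge}) gives
$$-\frac{\dot p(e)}{p(e)\ln2}=\dot\psi(v')-\dot\psi(v).$$
Multiplying by $p(e)$ and summing over the edges leaving $v$ shows that $\dot\psi$ is harmonic for an irreducible chain. It is thus constant, and $\dot p=0$. We may therefore use surface measure on a compact patch interior to $\Surf$.

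Let $Q=2^j$ and $\delta=Q^{-\alpha}j^{-2}$, with $j$ large. Suppose $\Delta(h)\leq\delta$ for some $h\in(Q/2,Q]$, the minimum being attained at $\epsilon=h\vartheta-m$. Then $m/h$ is within $2\sqrt\delta/Q$ of $\vartheta$ and within $C\delta/h$ of the tangent plane there. It is consequently within $C\delta/h$ of $\Surf$. By (\ref{count}), the set of such $\vartheta$ has measure at most
\begin{multline*}
C\left(\delta Q^\kappa+Q^{\kappa-3/4}\right)\left(\sqrt\delta/Q\right)^{\kappa-1}\\
\leq C\left(j^{-\kappa-1}+Q^{\frac14-\frac{\kappa-1}{\kappa+1}}\right).
\end{multline*}
This is summable in $j$, since $\kappa\geq2$. The Borel--Cantelli lemma gives (\ref{dioph}) for almost every source and all large $h$. For such a source no $\Delta(h)$ is zero, since $\Delta$ would then vanish at all multiples of $h$. Decreasing $c$ covers the remaining $h$.
\end{IEEEproof}

This leads to bounds with matching exponents.

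\begin{theorem}
Let $p$ be a finite-context source with $k$ free parameters that satisfies (\ref{dioph}), as almost every one does. Then, with $\alpha=2/(k+2)$ and for all sufficiently large $s$,
$$\frac{c}{s^{1+\alpha}\lg^3s}\leq R_s^*(p)\leq\tilde R_s^*(p)\leq\frac{C\lg^{2k+6}s}{s^{1+\alpha}}.$$
\label{typical}
\end{theorem}

\begin{IEEEproof}
\textit{Upper bound}: The encoder will track a count vector exactly while it stays near its typical course. When it strays, it is replaced by a central count vector with almost the same self-information modulo $1$. We always round toward shorter output, so no input can accumulate extra length. The cost falls on the Kraft sum, where it is weighted by probability.

Let $H$ be a large integer and $\delta=cH^{-\alpha}/\lg^2(2H)\leq1$, so that $\Delta(h)\geq\delta$ for $1\leq h\leq H$. Let $\omega$ be the flatness constant in dimension $\kappa+1$, and set
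$$\gamma=\frac{2\omega}{H}\leq\frac12,\qquad T=\left\lceil\frac{C_1}{\delta}\right\rceil,\qquad r=\frac{\gamma}{4T},$$
where $C_1$ is a large constant. Define a norm on $\R^\kappa$ by
$$\|\nu\|\definedas\max\left(\frac{|\tau\cdot\nu|}{T},\ \frac{|\nu-(\tau\cdot\nu)f|}{\sqrt T}\right).$$
Its unit ball has volume of order $T^{(\kappa+1)/2}$. It contains $Tf$ and the Euclidean ball of radius $c\sqrt T$ about $0$.

We claim that for every real $y$ there are $\nu\in\Z^\kappa$ and $j\in\Z$ with
\begin{equation}
\|\nu\|\leq1,\qquad|\vartheta\cdot\nu+j-y|\leq\gamma/4.
\label{dense}
\end{equation}
Otherwise, some nonzero integer form $m\cdot\nu+hj$ varies by at most $\omega$ on the convex body (\ref{dense}). With $\epsilon=h\vartheta-m$, this form equals $h(\vartheta\cdot\nu+j)-\epsilon\cdot\nu$. Thus
$$|h|\gamma/2+2\max_{\|\nu\|\leq1}|\epsilon\cdot\nu|\leq\omega.$$
It follows that $|h|\leq H$ and $|f\cdot\epsilon|+|\epsilon|^2\leq C/T$, which is less than $\delta$ when $C_1$ is large. If $h\neq0$, this contradicts $\Delta(|h|)\geq\delta$. If $h=0$, it contradicts $|\epsilon|=|m|\geq1$. This proves the claim.

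Put $\Lambda=\vartheta+r\tau$. As in (\ref{gauge}), there is a function $\psi_r$ with
$$\theta(e)+r=\Lambda\cdot\nu(e)+\psi_r(v')-\psi_r(v).$$
For a constant $A\geq1$ chosen below, form an automaton on the states $z=(v,\nu)$ with $\nu\in\Z^\kappa$ and $\|\nu\|\leq A$, starting at $(v_0,0)$. It has at most $CT^{(\kappa+1)/2}$ states. Call $z$ \emph{central} if $\|\nu\|\leq1$, and let $\phi(z)=\Lambda\cdot\nu+\psi_r(v)$.

On edge $e$, let $\nu'=\nu+\nu(e)$. If $\|\nu'\|\leq A$, move to $(v',\nu')$ with length $0$. Otherwise, \emph{reset}: apply (\ref{dense}) with $y=\Lambda\cdot\nu'-\gamma/2$ to obtain $(\nu^*,j)$, and move to the central state $(v',\nu^*)$ with length $j$. Since $|r\tau\cdot\nu^*|\leq\gamma/4$,
$$0\leq\Lambda\cdot\nu'-\Lambda\cdot\nu^*-j\leq\gamma.$$
Every transition therefore satisfies
\begin{equation}
l+\phi(z')-\phi(z)=\theta(e)+r-\zeta,
\label{tube}
\end{equation}
where $\zeta\in[0,\gamma]$ at a reset and $\zeta=0$ otherwise. In particular, the total length on any input $x$ is at most $\theta(x)+r|x|$ plus a term independent of $x$.

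It remains to bound $\rho(K)$. Let $\sigma$ be the number of steps up to and including the first reset. It is finite because $\tau\cdot\nu(x)=|x|+O(1)$. If $X^t$ is the path of the source over $t$ steps from any context, then $\nu(X^t)-tf$ is a martingale with bounded increments plus a bounded term, by the Poisson equation for a finite irreducible chain. Doob's inequality gives
$$\E\max_{t\leq32T}|\nu(X^t)-tf|^2\leq CT.$$
We can thus choose $A$, independently of $H$, so that $\sigma\geq32T$ with probability at least $1/2$ from every central state.

Let $w(z)\definedas\E_z\,2^{\gamma-r\sigma/2}>0$. At a central state,
$$w(z)\leq\tfrac12\left(2^\gamma+2^{-3\gamma}\right)\leq1,$$
by convexity on $0\leq\gamma\leq1/2$. Since resets lead to central states, conditioning on the first step gives, at every state,
$$w(z)\geq\sum_ap(e)\,2^{\zeta-r/2}w(z'),$$
where $e$, $\zeta$ and $z'$ belong to the transition on $a$. By (\ref{tube}), this says
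$$\sum_a2^{-l(z,a)}\,w(z')2^{-\phi(z')}\leq2^{-r/2}\,w(z)2^{-\phi(z)}.$$
Hence $\rho(K)\leq2^{-r/2}\leq1-r/4$.

Lemma~\ref{split} changes total lengths by a bounded amount. It therefore gives a stack code with $R^*\leq r\leq CH^{-1-\alpha}$ and with at most
$$CT^{(\kappa+1)/2}\lg(1/r)\leq CH\lg^{k+3}H$$
states. Taking $H=\lfloor cs/\lg^{k+3}s\rfloor$ with $c$ small, and using $\alpha<1$, proves the upper bound.

\textit{Lower bound}: Modulo $1$, the potential of a good encoder must follow the accumulated self-information. The latter spreads around the circle, while the potential has few values available.

Take any lossless $s$-state encoder, with $r$, $\phi$ and $\xi$ as in Lemma~\ref{basic}. Choose a closed irreducible class of configurations, and condition its stationary distribution on the context being $v_0$. The result is stationary for the chain observed at returns to $v_0$. Let $\mu$ be the corresponding distribution of $\phi$ modulo $1$. It is supported on at most $s$ points.

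The next return path $W$ is independent of the current encoder state. Because lengths are integers, $\phi$ changes along $W$ by $\theta(W)+\sum\xi$ modulo $1$. The cycle formula for stationary chains and Lemma~\ref{basic} give
$$\E\sum|\xi|\leq2r\,\E|W|,$$
where the sum is over the steps of $W$. For a Lipschitz function $F$ on $\R/\Z$, let $PF(y)\definedas\E F(y+\theta(W))$. Stationarity implies $|\int(F-PF)\,d\mu|\leq Cr\mathop{\rm Lip}(F)$. Since $P$ does not increase Lipschitz constants,
\begin{equation}
\left|\int(F-P^jF)\,d\mu\right|\leq Crj\mathop{\rm Lip}(F)\qquad(j\geq0).
\label{drift}
\end{equation}

Let $H=8s$, and let $U$ be the set of points within $1/H$ of the support of $\mu$. Its Lebesgue measure is at most $1/4$. Let $F$ be the convolution of its indicator with the Fej\'er kernel
$$\frac{\sin^2(\pi Hy)}{H\sin^2(\pi y)}\leq\frac1{4Hy^2}\qquad(|y|\leq1/2).$$
This kernel has mass $1$, at most half of it outside $[-1/H,1/H]$, so $\int F\,d\mu\geq1/2$. Moreover, $F$ is a trigonometric polynomial of degree less than $H$, with values in $[0,1]$ and all Fourier coefficients at most $1/4$ in modulus. Bernstein's inequality gives $\mathop{\rm Lip}(F)\leq2\pi H$.

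The operator $P$ multiplies the $h$\textsuperscript{th} Fourier coefficient by $\chi(h)$. Set
$$D=\frac{2}{\min_{1\leq h\leq H}|1-\chi(h)|}\leq Cs^\alpha\lg^2s,$$
where the inequality follows from Lemma~\ref{arith} and (\ref{dioph}). Let $J$ be the sum of $b=\lceil\lg(4H)\rceil$ independent geometric variables on $\{0,1,\ldots\}$, each of mean $D$. Since $\mathop{\rm Re}(1-\chi(h))\geq0$, for $1\leq|h|\leq H$ we have
$$\left|\E\,\chi(h)^J\right|=|1+D(1-\chi(h))|^{-b}\leq2^{-b}.$$
Thus $\E P^JF\leq1/4+2H\cdot2^{-b}/4\leq3/8$ everywhere. Averaging (\ref{drift}) over $j=J$ yields
$$1/8\leq Cr\,bDH\leq Cr\,s^{1+\alpha}\lg^3s.$$
The constant does not depend on the encoder, so the lower bound follows.
\end{IEEEproof}

Some exceptional set is unavoidable in Theorem~\ref{typical}, since a dyadic memoryless source has zero redundancy with one state. Outside that set, the number of states needed to guarantee redundancy $r$ on every input is
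$$r^{-\frac{k+2}{k+4}+o(1)}\qquad(r\to0),$$
and requiring a stack code does not change the exponent. As the number of parameters grows, this approaches the order $1/r$ given by Theorem~\ref{worst}.

Finally, consider $d$\textsuperscript{th} exponential redundancy for $d>0$ (see \cite{Baer}), whose per-symbol form is
$$R^d(\Enc,p)\definedas\limsup_{t\to\infty}\frac1{dt}\lg\sum_{x\in\X^t}p(x)\,2^{d(l(x)+\lg p(x))}.$$
It lies between the average redundancy per symbol, $\bar R(\Enc,p)$, and $R^*(\Enc,p)$. The upper bounds of Theorems~\ref{worst} and~\ref{typical} therefore hold for both objectives.

The worst-case lower bound $1/s$ also holds for both. In a closed, strongly connected set of states of a lossless encoder, no cycle has empty output. Otherwise, as $n\geq2$, the Perron--Frobenius theorem would give $\rho(K)>1$ on that set, contrary to Lemma~\ref{basic}. The encoder enters such a set almost surely, and from then on emits at least one bit in every $s$ steps. For a memoryless source, $\bar R$ is thus at least $1/s$ minus the entropy, which can be arbitrarily small. Over memoryless sources and lossless $s$-state encoders, then, every $d>0$ satisfies
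$$\frac1s\leq\sup_p\inf_\Enc\bar R\leq\sup_p\inf_\Enc R^d\leq\lg\left(1+\frac1s\right).$$

\end{document}
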